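# A Phase Transition at Order One Half for Integer-Fractional Gradient Learning of Sparse Single-Index Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed integer-fractional (MIF) algorithm adds a Caputo-type gradient of order $\alpha\in(0,1)$ to the backpropagation (BP) gradient. We determine how much this can accelerate training in a standard model of feature learning. The inputs are Gaussian in dimension $n$, the label depends on one sparse direction, the gradient noise is non-degenerate, the loss has bounded derivative, and the error has a plateau of order $k\ge3$. One weight vector is trained on the unit sphere, with constant parameters and one fresh sample per step. For $\alpha<1/2$, optimally tuned MIF needs $n^{\kappa+o(1)}$ steps from a random start, where $\kappa=(k-1)/(1+(k-2)(1-2\alpha))$. This exponent is below $1/(1-2\alpha)$ for every $k$, whereas that of BP is $k-1$. For $\alpha\ge1/2$, no tuning improves on the exponent of BP. The lower bounds hold for all learning rates and mixing weights, including the purely fractional rule.

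**Keywords:** BP neural networks; fractional-order gradient; single-index model; information exponent; phase transition

## 1. Introduction

Fractional-order gradients are used in neural networks in the hope that training will leave poor regions of the error surface sooner. Wang et al. [1] and Bao et al. [2] proved convergence results for Caputo-type backpropagation. Zhang et al. [3] combined the fractional and ordinary gradients in the MIF algorithm. They gave a convergence analysis for bounded weights and reported faster and more accurate training on MNIST. A similar mixture appears in the fractional LMS filter [4], whose advantage was disputed by Bershad et al. [5]. For methods with a moving lower terminal, Shin et al. [6] studied acceleration on quadratics, and Aggarwal [7] obtained general rates that are at best those of gradient descent. These results leave open whether the mixture can save more than a constant factor over well-tuned BP, and for which orders.

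Single-index models allow this question to be posed precisely. Ben Arous et al. [8] showed that online spherical BP crosses a plateau of order $k\ge 3$, called the information exponent, in about $n^{k-1}$ steps. They proved a matching lower bound for small learning rates, and Barzilai and Shamir [9] proved one for unprojected training. Smoothing the loss gives about $n^{k/2}$ samples [10], and reusing samples helps for polynomial targets [11]. Algorithms that explicitly prune weights or search over supports need far fewer samples on sparse targets than any rate in this paper [12,13]. Our subject is what the MIF rule achieves without such operations.

The main contribution is the exact exponent of online spherical MIF on sparse Gaussian single-index models, under Assumptions 1–3 below:

$$\kappa=\frac{k-1}{D},\qquad D=1+(k-2)(1-2\alpha)_+ . \tag{1}$$

A polynomial gain over BP therefore exists precisely when $\alpha<1/2$, and $\kappa<k/2$ when $\alpha<(k-1)/(2k)$. To our knowledge, neither the threshold nor the exponent was known.

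The gain comes from sampling noise. That weight-dependent noise can promote sparsity was shown in other models by HaoChen et al. [14] and Chen et al. [15], and we borrow the use of concave potentials from [14]. The comparison of drift with noise follows [8], and Lemma 1 is a drift bound in the style of Hajek [16]. The new point is that, below order one half, the noise makes the weight vector search through sparse directions at a rate that can be computed exactly.

Section 2 describes the model and the algorithm. Section 3 states and proves the theorems. Section 4 shows that they apply to three-layer sigmoid classifiers, and Section 5 concludes.

## 2. Method

### 2.1. Network Structure

Let $x\sim\mathcal N(0,I_n)$. The conditional law of the label $y$ depends on $x$ only through $\theta\cdot x$, by a rule independent of $n$. Here $\theta$ is an unknown unit vector with support $S$. The trained weight is a unit vector $w$, and the sample error is a fixed integrable function $\ell(w\cdot x,y)$, continuously differentiable in its first argument.

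The guiding example is a three-layer network whose hidden neurons share the direction $w$:

$$G(z)=f\Big(\sum_{j=1}^h q_jf(c_jz+o_j)\Big),\qquad \ell(z,y)=\tfrac12\big(y-G(z)\big)^2, \tag{2}$$

where $f$ is the sigmoid and $q_j,c_j,o_j$ are held fixed.

The expected error is a function $\phi(m)$ of the overlap $m=w\cdot\theta$. Put

$$\mu=-\phi'(m),\quad \psi=-\partial_1\ell(w\cdot x,y),\quad P=I_n-ww^T,\quad v=P\theta=\theta-mw .$$

The negative sample gradient on the sphere is $g=\psi Px$, and its mean is $\mu v$.

### 2.2. Fractional Parameter Update

Let $\beta=1-\alpha$. The fractional gradient of [3] multiplies the $i$-th component of the ordinary gradient by $|w_i|^\beta/\Gamma(2-\alpha)$; we insert the absolute value so that negative weights are allowed. With learning rate $\eta$ and mixing weight $\tau$, coordinate $i$ has step size

$$a_i=a(|w_i|),\qquad a(r)=\eta+\gamma r^\beta,\qquad \gamma=\frac{\eta\tau}{\Gamma(2-\alpha)} .$$

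We treat $\eta,\gamma\ge0$ as free parameters. Then $\gamma=0$ is BP and $\eta=0$ is the purely fractional rule.

### 2.3. Algorithm

**Algorithm 1** (online spherical MIF)

1. Choose $\alpha,\eta,\gamma$ and a unit vector $w^0$.
2. At step $t$, draw a fresh sample and compute $g$ and $A=\operatorname{diag}(a_i)$ at $w^t$.
3. Set $\tilde w=w^t+Ag$ and $w^{t+1}=\tilde w/\|\tilde w\|$. Return to step 2.

Since $g\perp w^t$ and $A$ is positive semidefinite, $\tilde w\ne0$. We write $m_t=w^t\cdot\theta$.

## 3. Convergence Analysis

The order $\alpha$ is fixed and $n\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

**Assumption 1.** *For an integer $k\ge3$, the ratio $\mu(m)/m^{k-1}$ lies between two positive constants on $[-1,1]\setminus\{0\}$.*

**Assumption 2.** *We have $|\psi|\le1$. There are constants $C_0,c_0>0$ such that $\Pr(|\psi|\le z)\le C_0z^{c_0}$ for all $z>0$ and all unit vectors $w$.*

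**Assumption 3.** *We have $\min_{i\in S}|\theta_i|\ge n^{-o(1)}$. In particular, $|S|\le n^{o(1)}$.*

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $0<\alpha<1/2$. Fix $\delta\in(0,1/4)$ and $C>0$, and take*

$$\eta=n^{-s-\delta},\qquad \tau=\Gamma(2-\alpha)\,n^{s\beta}.$$

*In each of the following cases there is $c>0$ such that w.h.p. $|m_t|\ge1-n^{-c}$ for all $T\le t\le n^C$, with $m_t>0$ if $k$ is odd.*

*(a) $s=(k-\beta)/D$ and $T=n^{\kappa+3\delta}$, and $w^0$ is uniform on the sphere.*

*(b) $s=1/(1-2\alpha)$ and $T=n^{s+3\delta}$, and $w^0$ is any unit vector, with $m_0\ge-1/2$ if $k$ is odd.*

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $0<\alpha<1$, and $w^0$ is uniform on the sphere. For every $\delta>0$ and all sequences $\eta=\eta_n\ge0$ and $\gamma=\gamma_n\ge0$,*

$$\max_{t\le n^{\kappa-\delta}}|m_t|\to0\quad\text{in probability.}$$

For $\alpha\ge1/2$, the exponent $\kappa=k-1$ is attained by BP itself, when $\phi\in C^{k+1}$ and the uniform start is conditioned on $m_0>0$ [8, Theorem 1.3]. The tuning in Theorem 1(b) does not depend on $k$. It also covers starts that vanish on $S$, from which the purely fractional rule never learns.

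Informally, a coordinate driven only by noise has occupation density proportional to $a(|w_i|)^{-2}$. The function $|z|^{-2\beta}$ has a power divergence in its integral at zero exactly when $\alpha<1/2$. In that range most coordinates stay tiny while a changing handful carry the norm. Learning begins when a coordinate in $S$ joins that handful. The proofs do not rely on this picture.

### 3.1. Preliminary Lemmas

Put $L=\ln n$. We write $X\lesssim Y$ if $X\le n^{o(1)}Y$, and $X\approx Y$ if also $Y\lesssim X$. A term $\tilde O(Y)$ has absolute value $\lesssim Y$. We write $X\ll Y$ if $X\le n^{-c}Y$ for some $c>0$ and all large $n$. These bounds are uniform in the time, coordinate and state. The letters $c,C$ denote positive constants that may change. For a process, $\Delta$ is its one-step increment and $\mathbb E$ is expectation given the past.

**Lemma 1.** *Let $Y_t$ be adapted. Suppose that, before a stopping time $\sigma$, we have $|\Delta Y|\le L^{-2}$, and $\mathbb E\Delta Y\le-L^2\,\mathbb E(\Delta Y)^2$ whenever $Y\in[0,1]$. Then $Y$ passes from $(-\infty,0]$ to $[1,\infty)$ by time $\min(\sigma,n^C)$ with probability at most $n^Ce^{1-L^2}$.*

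**Proof.** Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(L^2Y)$ is a supermartingale while $Y\in[0,1]$. Every entry from below occurs at a value at most $L^{-2}$. Apply optional stopping and sum over entry times. □

Define

$$\bar a=\eta+\gamma,\qquad \Lambda=\sum_ia_i^2,\qquad \bar\Lambda=n\eta^2+n^\alpha\gamma^2 .$$

Then $\bar a|w_i|\le a_i\le\bar a$ and $\bar a^2/2\le\Lambda\le2\bar\Lambda$.

We say that the *steps are small* if $\bar\Lambda\ll1$ and $\bar a\ge n^{-O(1)}$. In that case we replace $g$ by zero unless

$$\|Px\|_\infty\le L,\qquad |\langle Aw,Px\rangle|\le L\bar a. \tag{3}$$

Condition (3) fails with probability at most $2(n+1)e^{-L^2/2}$. Hence w.h.p. this truncation changes no trajectory of polynomial length.

**Lemma 2.** *For small steps there is $\bar\lambda=\bar\lambda(w)\ge0$, with $c(\Lambda-2\bar a^2)\le\bar\lambda\le\Lambda$, such that*

$$\mathbb E\Delta w_i=-\bar\lambda w_i+\mu(PAv)_i+\tilde O\big((\bar a+\Lambda)a_i\big),\qquad |(PAv)_i|\le a_i\mathbf 1_{i\in S}+2\bar a|w_i|, \tag{4}$$

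$$|\Delta w_i|\le3La_i+\tilde O(\Lambda)|w_i|,\qquad \mathbb E(\Delta w_i)^2\ge ca_i^2-\tilde O(\bar a^2+\Lambda^2)w_i^2 . \tag{5}$$

**Proof.** For every vector $z$ determined by the past,

$$c\|Pz\|^2\le\mathbb E\langle z,g\rangle^2\le\|Pz\|^2. \tag{6}$$

For the lower bound, note that with probability at least $1/2$, condition (3) holds and both $|\psi|$ and $|\langle Pz,x\rangle|/\|Pz\|$ exceed a small constant. By Cauchy–Schwarz, truncation changes $\mathbb E\langle z,g\rangle$ by a superpolynomially small multiple of $\|Pz\|$.

Put $\zeta=\langle w,Ag\rangle$ and $\chi=PAg$. By (3), $|\zeta|\le L\bar a$ and $|\chi_i|\le2La_i$. Normalizing $\tilde w=(1+\zeta)w+\chi$ gives

$$\Delta w=-\lambda w+(1+\nu)\chi,\qquad \tfrac13\|\chi\|^2\le\lambda\le\|\chi\|^2\lesssim\Lambda,\qquad |\nu|\lesssim\bar a+\Lambda. \tag{7}$$

Take $\bar\lambda=\mathbb E\lambda$. Its bounds follow from (6) and $\Lambda-2\bar a^2\le\|PAP\|_F^2\le\Lambda$. Equation (4) follows from (7) and

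$$(PAv)_i=a_i\theta_i-ma_iw_i-w_i\langle w,Av\rangle .$$

Equation (5) follows from (6), (7) and $\|PAPe_i\|\ge a_i-2\bar a|w_i|$. □

We shall absorb the error terms by means of

$$|w_i|\,\tilde O\big((\bar a+\Lambda)a_i\big)\le L^{-2}a_i^2+\tilde O(\bar a^2+\Lambda^2)w_i^2,\qquad \Lambda^2\ll\bar\lambda+\bar a^2. \tag{8}$$

Suppose now that the steps are small and that $\epsilon>0$ satisfies

$$\eta\le\gamma\epsilon^\beta,\qquad \gamma\le L^{-6}\epsilon^\alpha,\qquad n\epsilon^2\le1. \tag{9}$$

Define

$$r_i=(\epsilon^2+w_i^2)^{1/2},\qquad F_q=\sum_ir_i^q,\qquad N_q=F_{q-2\alpha}/F_q,\qquad p=1-1/L .$$

Then $\bar a\le2\gamma$, $a_i\le2\gamma r_i^\beta$ and $|\Delta w_i|\le CL^{-5}r_i$. Since $\epsilon\ge n^{-O(1)}$, the factors $r_i^{\pm1/L}$ are bounded. The map $q\mapsto F_q$ is log-convex and $1\le F_2\le2$. Hence, for $q\le q'<2$,

$$F_{q'}\le2F_q^{(2-q')/(2-q)},\qquad \Lambda\le4\gamma^2F_{2\beta}\le8\gamma^2N_q. \tag{10}$$

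In particular, $N_q\gtrsim F_q^{2\alpha/(2-q)}$ when $q$ is bounded away from $2$.

**Lemma 3.** *Suppose that the steps are small and (9) holds.*

*(a) For every $i$,*

$$\mathbb E\Delta r_i^p\le-\frac cL\gamma^2r_i^{1-2\alpha}+\tilde O\big(\gamma^2\epsilon^{1-2\alpha}+\gamma^2r_i+|\mu|(a_i\mathbf 1_{i\in S}+\gamma r_i)\big).$$

*(b) For $1+1/L\le q\le2$,*

$$\mathbb E\Delta F_q\ge\frac cL\sum_ia_i^2r_i^{q-2}-\tilde O(\Lambda+\gamma|\mu|)F_q .$$

*(c) Let $q\in[p,2)$ be bounded away from $2$. If $F_q\gg1$ and $\gamma^2N_q\ll1$, then $\mathbb E(\Delta F_q/F_q)^2\ll\gamma^2N_q$.*

**Proof.** For $U(z)=r^q$ with $r=(\epsilon^2+z^2)^{1/2}$,

$$U'=qr^{q-2}z,\qquad U''=qr^{q-2}\big(q-1+(2-q)\epsilon^2/r^2\big).$$

Along one step, $r$ changes by a factor $1+o(1)$. We use Taylor's formula with Lagrange remainder, together with (4), (5) and (8).

(a) If $r_i\ge L\epsilon$, then $U''\le-c/(Lr_i)$ along the step and $a_i\ge\gamma r_i^\beta/2$. This gives the negative term, which absorbs the term $L^{-2}a_i^2$ of (8). If $r_i<L\epsilon$, both $a_i^2/r_i$ and $\gamma^2r_i^{1-2\alpha}$ are $\tilde O(\gamma^2\epsilon^{1-2\alpha})$. In both cases the terms containing $\Lambda^2w_i^2$ are absorbed by $-\bar\lambda w_iU'(w_i)$, up to $\tilde O(\gamma^2r_i)$.

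(b) Here $U''\ge cr_i^{q-2}/L$ along the step. Sum over $i$, using $\bar\lambda+\bar a^2\le3\Lambda$, $|S|\lesssim1$ and $F_q\ge1$.

(c) By (7),

$$\Delta F_q=(1+\nu)\langle A\nabla F_q,g\rangle+\tilde O\big((\gamma+\Lambda)F_q+\gamma^2F_{q-2\alpha}\big).$$

Since $\|A\nabla F_q\|^2\le C\gamma^2F_{q-2\alpha}$, (6) and (10) give

$$\mathbb E(\Delta F_q/F_q)^2\lesssim\gamma^2N_q\big(F_q^{-1}+N_q^{-1}+\gamma^2N_q\big)\ll\gamma^2N_q. \qquad\square$$

The last lemma says that discrete steps prevent most coordinates from becoming too small, even when $\eta=0$. This is what limits the speed-up. Call a step *weak* if $|\psi|\le e^{-\sqrt L}$, and call $\lceil L^2\rceil$ consecutive steps a *window*. By Assumption 2 and a union bound, w.h.p.

$$\text{every window before time } n^k \text{ contains at most } L^{3/4}\text{ weak steps.} \tag{11}$$

**Lemma 4.** *Let $\eta,\gamma\ge0$ be arbitrary, let $w^0$ be uniform, and put $\epsilon_0=\min(n^{-1/2},\gamma^{1/\alpha})$. W.h.p., at every time $t\le n^k$, at least $n/2$ indices satisfy $a_i\gtrsim\eta+\gamma\epsilon_0^\beta$.*

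**Proof.** We may assume $\eta<\gamma\epsilon_0^\beta$. We work with the untruncated process and intersect with the event (3) at every step. Put $\omega=|\psi|\gamma n^{\alpha/2}$. Since $\Lambda\le4\gamma^2n^\alpha$, we have $\|\tilde w\|\le3L\max(1,\omega)$. Also,

$$|\tilde w_i|\ge|w_i|/2\quad\text{whenever}\quad|w_i|\ge2L|\psi|a_i. \tag{12}$$

We first prove a crude bound on $M=\min_{i\notin S}|w_i|$. Condition on $(x_j)_{j\in S}$, $y$ and $w\cdot x$, which determine $\psi$. For $i\notin S$, the variable $x_i$ is then Gaussian with variance

$$1-w_i^2\Big/\sum_{j\notin S}w_j^2\ \ge\ M^2/(2w_i^2).$$

Except with probability $e^{-n}$, we therefore have $|\tilde w_i|\ge e^{-n}|\psi|a_iM/(2|w_i|)$. Combine this with (12), $a_i\ge\gamma|w_i|$ and the bound on $\|\tilde w\|$. It follows that $M$ loses at most a factor $e^{2n}$ per step. Initially $M\ge n^{-2}$ w.h.p. Hence w.h.p.

$$d_i:=\max\{0,\ln(\epsilon_0/|w_i|)\}\le n^{k+2}\qquad(i\notin S,\ t\le n^k).$$

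Call $i$ *exceptional* at a step if $|\tilde w_i|<L^{-4}|\psi|a_i$. If all indices in a set $I$ of size $j=\lceil n/L^3\rceil$ are exceptional, then $(x_i)_{i\in I}$ lies within distance $L^{-4}\sqrt j$ of the span of $(w_i)_{i\in I}$ and $(w_i/a_i)_{i\in I}$. This span is determined by the past, so the event has probability at most $(CL^{-4})^{j-2}$. There are at most $(eL^3)^j$ such sets. Thus w.h.p. every step has fewer than $j$ exceptional indices.

For a non-exceptional index, (12) shows that the new value of $|w_i|$ is at least

$$L^{-7}\max\big(|w_i|,\ |\psi|\gamma|w_i|^\beta\big)/\max(1,\omega).$$

Considering $\omega\le1$ and $\omega>1$ separately, we obtain

$$d_i^{\rm new}\le\min\{d_i,\ \beta d_i+\ln(1/|\psi|)\}+7\ln L .$$

All but $O(n/L)$ indices are never exceptional in a given window. For those outside $S$, the recursion, (11) and the crude bound give $d_i=O(L^{3/4}\ln L)=o(L)$ at the end of the window. During the first window, use instead that w.h.p. $3n/4$ indices start with $d_i\le C$. In both cases at least $n/2$ indices have $|w_i|\gtrsim\epsilon_0$. □

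### 3.2. Proof of Theorem 1

In both cases $s\ge(k-\beta)/D>1$. Put $\epsilon=n^{-s}$, so that $\gamma=n^{-\delta}\epsilon^\alpha$ and $\eta=\gamma\epsilon^\beta$. The steps are small, (9) holds, and $a_i\approx\gamma r_i^\beta$. With $b=\gamma^{1/(k-\beta)}$,

$$\epsilon\ll\gamma\ll b\ll1,\qquad \Lambda\le4\gamma n^{-\delta},\qquad n\epsilon^{1-2\alpha}b^{1+2\alpha}\ll n\epsilon^{D/(k-\beta)}\le1. \tag{13}$$

Let $K=n^{\delta'}$, where $\delta'>0$ is sufficiently small in terms of $\alpha,k,\delta$. Set

$$b_1=Kb,\qquad b_2=K^2b,\qquad m_*=K^{-2/\alpha}.$$

Steps 1–3 bound the time spent in the region $|m|<m_*$. Step 4 treats the descent that follows.

**Step 1: a potential for the relevant coordinates.** Let $q=1+1/L$, and put

$$R=\sum_{i\in S}r_i^q,\qquad a_S=\max_{i\in S}a_i\approx\gamma R^\beta,\qquad Q=\langle v,Av\rangle .$$

Then $|m|+\epsilon\lesssim R\lesssim1$. When $|m|<m_*$, Assumption 3 gives $|v_i|\gtrsim1$ on $S$, so $\|PAv\|\ge Q\gtrsim a_S$. By (4), (6), (7) and (13),

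$$\mathbb E\Delta m=-\bar\lambda m+\mu Q+\tilde O(\gamma a_S),\qquad|\Delta m|\lesssim a_S,\qquad\mathbb E(\Delta m)^2\gtrsim a_S^2 .$$

Define

$$V(m)=(\epsilon^2+m^2)^{q/2}+2m\,\mathbf 1_{k\text{ odd}},\qquad Y=V(m)-R/K,$$

$$\mathcal I=\frac{a_S^2}{\min(R,m_*)},\qquad \mathcal G=|\mu|a_S+\mathcal I .$$

Note that $\mathcal I\gtrsim\gamma^2R^{1-2\alpha}$ and $\mathcal I\gtrsim m_*^{-\alpha}\gamma a_S\gg\gamma a_S$.

Along a step, $V''\gtrsim1/\min(R,m_*)$. Always $V'\mu\ge0$, and $V'\mu\ge c|\mu|$ unless $|m|<\epsilon$, in which case $|\mu|a_S\ll\mathcal I$. Taylor's formula therefore gives

$$\mathbb E\Delta V\ge-\bar\lambda mV'(m)+n^{-o(1)}\mathcal G .$$

Since $\alpha<1/2$, the second-order term for $R$ is $\tilde O(\gamma^2R^{1-2\alpha})$. Hence

$$\mathbb E\Delta R\le-\bar\lambda\langle w,\nabla R\rangle+\tilde O(\mathcal G).$$

If $k$ is odd and $m<0$, then $\langle w,\nabla Y\rangle\le0$. Otherwise $mV'\le qV$, while $\langle w,\nabla R\rangle\ge qR-q|S|\epsilon^q$. In all cases $\langle w,\nabla Y\rangle\lesssim Y_++\epsilon$. Since $K\gg1$,

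$$\mathbb E\Delta Y\ge n^{-o(1)}\mathcal G-\tilde O\big(\Lambda(Y_++\epsilon)\big).$$

Let $\varphi(z)=z/b_1$ for $z\le b_1$ and $\varphi(z)=1+\ln(z/b_1)$ for $z>b_1$. Then $\varphi'(Y)=1/\hat Y$, where $\hat Y=\max(Y,b_1)$. Since $|\Delta Y|\lesssim a_S\ll b_1$, the concavity of $\varphi$ matters only if $Y>b_1/2$. In that case $|m|\gtrsim\hat Y$ and $R\lesssim K|m|$. The concavity costs $\tilde O(a_S^2/\hat Y^2)$, which is negligible because

$$\frac{a_S}{|\mu|\hat Y}\lesssim\frac{K\gamma}{b_1^{k-\beta}}\ll1 .$$

We conclude that

$$\mathbb E\Delta\varphi(Y)\ge n^{-o(1)}\frac{\mathcal G}{\hat Y}-\tilde O\Big(\frac{\Lambda(Y_++\epsilon)}{\hat Y}\Big). \tag{14}$$

We shall use three lower bounds on the gain:

$$\mathcal G\gtrsim\gamma^2b_1^{-2\alpha}(Y_++\epsilon),\qquad \frac{\mathcal G}{\hat Y}\gtrsim\frac{\gamma^2\epsilon^{1-2\alpha}}{b_1},\qquad \frac{\mathcal G}{\hat Y}\gtrsim K^2\gamma|\mu|\ \text{ if }|m|\ge b_1. \tag{15}$$

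For $Y\le b_1$, the first two follow from $\mathcal I\gtrsim\gamma^2R^{1-2\alpha}$ and $Y_++\epsilon\lesssim\min(R,b_1)$. For $Y>b_1$, they follow from $|\mu|a_S\gtrsim\gamma|m|^{k-\alpha}\gtrsim\gamma^2b^{-2\alpha}Y$. The third follows from $\hat Y\lesssim|m|<m_*$ and $a_S\gtrsim\gamma|m|^\beta$.

**Step 2: a potential for sparsity.** Write $F=F_p$ and $N=N_p$, and put

$$J=L^{-2}\ln\big(1+(b_2F)^{L^2}\big).$$

As a function of $\ln F$, it satisfies $0<J'<1$ and $0\le J''\le L^2J'$. Since $|\Delta\ln F|\le L^{-3}$,

$$\mathbb E\Delta J\le J'\big(\mathbb E\Delta F/F+2L^2\,\mathbb E(\Delta F/F)^2\big).$$

If $F<1/(2b_2)$, then $\Delta J$ is superpolynomially small. Otherwise (10) and (13) give

$$N\gtrsim b_2^{-2\alpha}\gg1,\qquad NF\gg n\epsilon^{1-2\alpha},\qquad \gamma^2N\le\gamma^2\epsilon^{-2\alpha}\ll1 .$$

Summing Lemma 3(a) and applying Lemma 3(c), we then get

$$\mathbb E\Delta J\le J'\big(-n^{-o(1)}\gamma^2N+\tilde O(\gamma|\mu|)\big). \tag{16}$$

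**Step 3: leaving the plateau.** Put $W=\varphi(Y)-KJ$. We check that the unfavorable terms in (14) and (16) are absorbed.

- If $|m|<b_1$, then $\gamma|\mu|\lesssim\gamma^2K^{k-1}b^{-\alpha}\ll\gamma^2b_2^{-2\alpha}$, so the last term of (16) is absorbed by the first.
- If $|m|\ge b_1$, that term multiplied by $K$ is absorbed by the third bound in (15).
- If $F\ge1/b_2$, then $J'\ge1/2$ and $K\gamma^2N\gg\Lambda$ by (10). This absorbs the last term of (14).
- If $F<1/b_2$, then (10) gives $\Lambda\lesssim\gamma^2b_2^{-2\alpha}\ll\gamma^2b_1^{-2\alpha}$. The first bound in (15) absorbs the last term of (14).

Consequently, everywhere in the region $|m|<m_*$,

$$\mathbb E\Delta W\gtrsim\gamma^2\epsilon^{1-2\alpha}/b_1=n^{-2\delta}\epsilon/b_1 .$$

Moreover, $-n^{o(1)}(K+R/b_1)\le W\le n^{o(1)}$. Let $w_S$ be the restriction of $w$ to $S$. By optional stopping, the expected time to leave the region from a point $w$ is

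$$\lesssim n^{2\delta}\big(K^2b+\|w_S\|\big)/\epsilon. \tag{17}$$

**Step 4: descent.** The drift $\mu Q$ of the overlap can be tiny when only part of $S$ has been found, so we correct the overlap with a mirror map. Define

$$H(z)=\int_0^z\frac{dz'}{\epsilon^\beta+|z'|^\beta},\qquad \Psi=m+m_*^2\sum_{i\in S}\theta_iH(w_i).$$

Then $H'(w_i)=\gamma/a_i$, $|w_iH'(w_i)|\le1$, $|\Psi-m|\lesssim m_*^2$ and $|\Delta\Psi|\lesssim\gamma$. Since $|\Delta w_i|\lesssim n^{-\delta}r_i$, the derivative $H'$ changes along a step by a relative amount $\tilde O(n^{-\delta/2})$. By (4) and (13),

$$\mathbb E\Delta\Psi=\mu\,\Xi+\tilde O(\gamma n^{-\delta/2}),$$

where

$$\Xi=Q+m_*^2\Big(\gamma(1-m^2)-\langle w,Av\rangle\sum_{i\in S}\theta_iw_iH'(w_i)\Big).$$

Cauchy–Schwarz gives $|\langle w,Av\rangle|\le\sqrt{2\gamma Q}$. Minimizing over $Q\ge0$ yields

$$\Xi\ge\gamma m_*^2(1-m^2)-\tilde O(\gamma m_*^4).$$

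On the two bands $m_*/4\le|\Psi|\le1-m_*/4$, the drift of $\Psi$ therefore has the sign of $\mu$ and size $\gtrsim\gamma m_*^{k+2}$. The expected duration of a visit to a band is $\lesssim1/(\gamma m_*^{k+2})\ll n^{2\delta}b/\epsilon$. By Lemma 1, w.h.p. a given subinterval of a band of length $m_*/4$ is not crossed against the drift before time $n^C$.

If $k$ is even, the drift points away from zero. Once $|m|\ge m_*$, w.h.p. $|\Psi|$ never returns to $m_*/4$, reaches $1-m_*/4$, and then stays above $1-m_*/2$. Thus $|m|\ge1-m_*$ from that time on.

If $k$ is odd, the drift is positive on both bands. W.h.p. $\Psi$ first rises to $-m_*/4$, if it starts lower, and afterwards stays above $-m_*/2$. The plateau is therefore left at $m\ge m_*$, and the same argument applies.

In case (a), the preliminary rise is unnecessary and $\|w^0_S\|\lesssim n^{-1/2}$ w.h.p. Also $b/\epsilon\le n^\kappa$ and $n^{-1/2}/\epsilon=n^{\kappa+\alpha/D-1/2}\le n^\kappa$. In case (b), the bound (17) is $\lesssim n^{s+2\delta}$. Since $K^2\ll n^\delta$, Markov's inequality completes the proof. □

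### 3.3. Proof of Theorem 2

It suffices to prove the claim along a further subsequence of any given subsequence. We may thus assume that $\ln\eta/L$ and $\ln\gamma/L$ converge in $[-\infty,\infty]$ and that one of the cases below holds throughout.

Put $X=\max_{i\in S}|w_i|$. Then $|m|\lesssim X$ and $|\mu|\lesssim X^{k-1}$, and w.h.p. $\|w^0\|_\infty\lesssim n^{-1/2}$. If $\bar a\le n^{-2k}$, the total displacement in $n^{k-1}$ steps tends to zero. We therefore assume $\bar a>n^{-2k}$.

**Case 1: $\bar\Lambda\gtrsim1$.** Either $n\eta^2\ge\bar\Lambda/2$ or $\epsilon_0\approx n^{-1/2}$. Lemma 4 thus gives $\Lambda\gtrsim\bar\Lambda\ge n^\alpha\bar a^2/2$ for all $t\le n^k$. By Gaussian concentration, w.h.p. all these steps satisfy (3) and $\|APx\|^2\ge\Lambda/2$. With $\omega=|\psi|\sqrt\Lambda$ and $\varepsilon=n^{-\alpha/3}\ge L\bar a/\sqrt\Lambda$,

$$|w_i^{\rm new}|\le\frac{|w_i|+\varepsilon\omega}{\sqrt{1-2\varepsilon\omega+\omega^2/2}}\le\frac{|w_i|}{\sqrt{1+\omega^2/4}}+C\varepsilon .$$

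By (11), every window contains a step with $\omega\gtrsim1$. Hence $\|w^t\|_\infty\lesssim\varepsilon$ for all $t\le n^k$, which proves the claim.

In the remaining cases the steps are small. Let $b>0$ solve $a(b)=b^k$; then $b\ll1$. This is the level at which signal and noise balance. Below, $\delta'>0$ is a sufficiently small constant.

**Case 2: $b\lesssim n^{-1/2}$.** Let $B=n^{-1/2+\delta'}$, so that $a(B)\le B^k$. While $X<B$, (4), (5) and (8) give $\mathbb E\Delta\|w_S\|^2\lesssim B^{2k}$. The probability that $X$ reaches $B$ by time $T$ is therefore $\lesssim(n^{-1}+TB^{2k})/B^2$. This tends to zero for $T=n^{k-1-\delta}$, and $\kappa\le k-1$.

From now on $b\gg n^{-1/2}$. We define a scale $u\ge n^{-1/2}$. If $\eta\gtrsim\gamma n^{-\beta/2}$, set $u=n^{-1/2}$. Otherwise

$$\epsilon=\max\big\{(L^6\gamma)^{1/\alpha},(\eta/\gamma)^{1/\beta}\big\}\ll n^{-1/2}$$

satisfies (9), and we define $u$ by

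$$nu^2(\epsilon/u)^{(1-2\alpha)_+}=1. \tag{18}$$

**Case 3: $n^{-1/2}\ll b\lesssim u$.** Here $u\gg n^{-1/2}$, so $\alpha<1/2$, (18) applies, and $\gamma\approx b^{k-\beta}$. Let $B=bn^{-\delta'}\gg n^{-1/2}$ and $r_*=\max_{i\in S}r_i$. While $X<B$,

$$\gamma^2r_*+\gamma r_*^{k-\alpha}\ll\gamma^2r_*^{1-2\alpha}.$$

Summing Lemma 3(a) over $S$ therefore gives $\mathbb E\Delta\sum_{i\in S}r_i^p\lesssim\gamma^2\epsilon^{1-2\alpha}$. Hence

$$\Pr(X\text{ reaches }B\text{ by time }T)\lesssim\big(n^{-1/2}+T\gamma^2\epsilon^{1-2\alpha}\big)/B. \tag{19}$$

By (18), $n\epsilon^{1-2\alpha}b^{1+2\alpha}\lesssim1$. Since $\epsilon\ge\gamma^{1/\alpha}\approx b^{(k-\beta)/\alpha}$, this implies $nb^{D/\alpha}\lesssim1$. Using both inequalities,

$$\frac{b}{\gamma^2\epsilon^{1-2\alpha}}\gtrsim nb^{-2(k-2)}\gtrsim n^{1+2\alpha(k-2)/D}=n^\kappa .$$

Thus (19) tends to zero for $T=n^{\kappa-\delta}$.

**Case 4: $u\ll b$.** Put $B=\sqrt{ub}$ and $\rho(r)=a(r)/r$. Let $\sigma$ be the first time at which $X\ge B$. We show that $\sigma>n^k$ w.h.p. Before $\sigma$,

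$$|\mu|\lesssim B^{k-1}\le\rho(B)\ll\rho(u),\qquad \bar a\le\rho(B). \tag{20}$$

We first claim that w.h.p.

$$\Lambda\gtrsim\rho(u)^2\qquad\text{for all }t\le\min(\sigma,n^k). \tag{21}$$

If $\eta\gtrsim\gamma n^{-\beta/2}$, this follows from $\Lambda\ge n\eta^2$. Otherwise $\rho(u)\approx\gamma u^{-\alpha}$. By Lemma 4, at least half of the indices satisfy $a_i\gtrsim\gamma r_i^\beta$, as do all indices with $|w_i|\ge\epsilon$. Hence

$$\sum_ia_i^2r_i^{q-2}\gtrsim\gamma^2F_{q-2\alpha}\qquad(2\alpha\le q\le2). \tag{22}$$

In each use of Lemma 1 below, we also stop when a previously established high-probability bound first fails.

Call $q<2$ *controlled* if w.h.p. $F_q\gtrsim u^{q-2}$ for all $t\le\min(\sigma,n^k)$. By (10), every exponent smaller than a controlled one is controlled. Put $\bar q=\max(1,2\alpha)+1/L$. The bound $r_i\ge\epsilon$ and (18) show that $\bar q-2\alpha$ is controlled.

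Suppose that $\bar q\le q\le\max(\bar q,2\beta)$ and that $q-2\alpha$ is controlled. We show that $q$ is controlled. Consider the band

$$n^{-\delta'}u^{q-2}\le F_q\le e\,n^{-\delta'}u^{q-2}.$$

On this band $N_q\gg u^{-2\alpha}$. Also $F_{2\beta}\lesssim u^{-2\alpha}$ by (10): use the bound on $F_q$ if $\alpha<1/2$, and $F_0=n=u^{-2}$ if $\alpha\ge1/2$. Lemma 3(b), (20) and (22) now give

$$\mathbb E\Delta F_q/F_q\ge n^{-o(1)}\gamma^2N_q-\tilde O(\gamma^2u^{-2\alpha})\gtrsim\gamma^2N_q .$$

Since $\epsilon\ll u\ll1$, (18) gives $F_q\gg\max(1,n\epsilon^q)$ on the band. By Hölder's inequality, $N_q\le(n/F_q)^{2\alpha/q}\ll\epsilon^{-2\alpha}$, so $\gamma^2N_q\ll1$ and Lemma 3(c) applies.

Lemma 1, applied to a translate of $-\ln F_q$, shows that w.h.p. the band is not crossed downwards. The initial value is $\gtrsim n^{1-q/2}\ge u^{q-2}$, which lies above the band. Since $\delta'$ is arbitrarily small, $q$ is controlled.

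After finitely many such steps, $2\beta$ is controlled. Equation (22) with $q=2$ then proves (21).

Finally, (20) and (21) give $\Lambda\gg\rho(B)^2\ge\bar a^2$, so $\bar\lambda\ge c\Lambda$. For $i\in S$, let $Y=\pm2w_i/B-1$. Before $\sigma$, (5) gives

$$(\Delta Y)^2\lesssim\rho(B)^2+\Lambda^2\ll\Lambda\ll1 .$$

When $Y\in[0,1]$, (4) gives

$$\mathbb E\Delta Y\le-\bar\lambda+\tilde O\big(\rho(B)(|\mu|+\bar a+\Lambda)\big)\le-c\Lambda .$$

Lemma 1 and a union bound over $i\in S$ and both signs show that $\sigma>n^k$ w.h.p. Since $B\ll1$, the theorem follows. □

## 4. Examples

### 4.1. Three-Layer Sigmoid Classifiers

Every plateau order occurs for sigmoid networks trained with the squared error.

**Proposition 1.** *For every $k\ge3$ there is a network (2) with at most $k+1$ hidden neurons such that Assumptions 1 and 2 hold for labels $y\in\{0,1\}$ with $\Pr(y=1\mid x)=G(\theta\cdot x)$.*

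**Proof.** Let $I=\{1\le i\le k: i\equiv k \bmod 2\}$, and take $G=f\circ\Phi$ with

$$\Phi(z)=\sum_{j=1}^{|I|}q_j\big(f(z+o_j)+(-1)^kf(-z+o_j)\big).$$

Let $G_i$ be the coefficients of $G$ in the orthonormal Hermite basis. The function $G-\frac12$ has the parity of $k$, so $G_i=0$ for every $i\ge1$ of the other parity.

Let $Z$ be standard normal and $\bar f(z)=\mathbb Ef(z+Z)$. When all $q_j=0$,

$$\partial G_i/\partial q_j=\bar f^{(i)}(o_j)/(2\sqrt{i!})\qquad(i\in I).$$

Distinct derivatives of the nonzero Schwartz function $\bar f'$ are linearly independent, as the Fourier transform shows. We can therefore choose the $o_j$ so that this matrix is invertible. The inverse function theorem gives arbitrarily small $q_j$ with $G_1=\dots=G_{k-1}=0$ and $G_k\ne0$. Then

$$\phi(m)-\phi(1)=\sum_{i\ge k}G_i^2(1-m^i),\qquad kG_k^2\le\frac{\mu(m)}{m^{k-1}}\le\mathbb E\,G'(Z)^2, \tag{23}$$

which verifies Assumption 1.

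Next, $\psi=(y-G)G'$, so $|\psi|\le1$ for small $q_j$. Since $\Phi$ is bounded, $|\psi|\ge c|\Phi'(w\cdot x)|$. The function $\Phi'$ is a nonzero rational function of $e^z$. It has finitely many real zeros, each of finite order, and it decays at most exponentially. Hence $\mathbb E|\Phi'(Z)|^{-c_0}<\infty$ for some $c_0>0$, and Markov's inequality gives Assumption 2. □

For these networks and a direction satisfying Assumption 3, (23) shows that the excess error tends to zero in Theorem 1. In Theorem 2 it remains bounded away from zero.

### 4.2. Training Exponents

Table 1 evaluates (1). The entries are values of the proved formula; no simulations are reported.

**Table 1.** The exponent $\kappa$.

| | $\alpha=0.1$ | $\alpha=0.25$ | $\alpha=0.4$ | $\alpha\ge0.5$, and BP |
|---|---|---|---|---|
| $k=3$ | 1.11 | 1.33 | 1.67 | 2 |
| $k=4$ | 1.15 | 1.50 | 2.14 | 3 |
| $k=10$ | 1.22 | 1.80 | 3.46 | 9 |
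| $k\to\infty$ | 1.25 | 2 | 5 | $\infty$ |

The tuning in Theorem 1 uses a mixing weight that grows polynomially with $n$. This differs from the values $\alpha=0.6$ and $\tau=0.2$ selected on MNIST in [3]. Our theorems concern exponents and do not rule out constant-factor gains at such values.

## 5. Conclusions

For online spherical training of sparse Gaussian single-index models under Assumptions 1–3, the MIF rule is polynomially faster than optimally tuned BP exactly when its order is below one half. In that range its optimal exponent is given by (1) and stays bounded however flat the plateau is. The analysis covers one trained direction and constant parameters. Networks with several independently trained directions, time-varying learning rates and polynomially large supports remain to be studied.
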